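# Moot: Localizing rare faults from traced packets on any topology, with near-optimal error exponents in near-linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimation (MLE) locates lossy links accurately, but it is NP-hard. The fast greedy search of the Flock system is guaranteed only for few failures under well-spread traffic. We describe Moot, an algorithm with guarantees for every topology and traffic pattern whose paths have bounded length. We assume that failures are sufficiently rare, that drops are independent given the failures, and that the paths of recorded packets are known. The model's parameters need only bound the true rates.

For any fixed $\delta>0$ and fixed parameters in this regime, Moot returns the exact MLE with high probability in time $\tilde O(m+n^{1+\delta})$, for $n$ links and $m$ packets. We also determine the best possible error exponent of every link, up to a factor $1\pm\delta$, and show that this MLE attains it.

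With full telemetry, the failure probability must lie below a power of the drop rate. Without such a condition the exact MLE is NP-hard, even on data drawn from the model. If the drop rates of failed paths lie within a constant factor of each other, discarding most delivered packets at random removes the condition and preserves the error exponents.

## 1 Introduction

A link in a datacenter can lose a small fraction of its packets without reporting anything. Operators find such gray failures by observing which packets are lost end to end and asking which links best explain the losses.

Harsh, Meng, Agrawal and Godfrey [1] showed experimentally that likelihood maximization in a simple graphical model answers this question more accurately than earlier datacenter schemes. Their system, Flock, replaces exhaustive search over $n^K$ sets of $K$ failures [2] by an accelerated greedy search. They prove that it succeeds with at most $\alpha/2$ failures, provided that every link carries enough packets and shares at most a $1/\alpha$ fraction of them with any other link.

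This leaves the central questions open. Real networks have idle links, hubs, and links that carry almost the same traffic, and the number of failures grows with the network. How accurately can a given link be diagnosed in such a network? Can a fast algorithm reach that accuracy when the true drop rates differ from those in its model?

We answer both questions for rare failures, independent drops and known paths of bounded length (§3.2 gives the exact assumptions). Nothing else is assumed about topology or traffic. Our contributions are as follows.

- **Inference algorithm.** Whether a link belongs to the MLE is decided by a two-player game. We prove that the game can be cut off after a number of rounds that depends on neither the size of the network nor the load on its links. This gives the exact MLE in near-linear time, with high probability (Theorem 1).
- **Accuracy of every link.** We give a formula $E_u$ for the optimal error exponent of a link $u$. Suppose the best estimator errs on $u$ with probability $\mathrm{OPT}_u$ when the model is exactly right. Under independent failures, the MLE errs with probability at most $\mathrm{OPT}_u^{1-\delta}$, even when the true rates are unknown and only bounded by the model's (Theorem 2).
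- **The value of sampling.** Random drops alone do not make the MLE of the full data tractable (Theorem 3). On the same hard instances, keeping the dropped packets and a small sample of the delivered ones gives near-linear time and near-optimal exponents.

## 2 Background and Motivation

### 2.1 Problem setup and goals

There are $n$ links and $m$ packets. Packet $j$ follows a fixed path $P_j$, which we treat as an arbitrary set of at most $h$ links. Devices can be included as further links. A set of links *hits* $j$ if it meets $P_j$. Two sets *split* $j$ if exactly one of them hits it. We want to recover the set $S$ of failed links from the fates of the packets.

### 2.2 Existing fault localization approaches

Sherlock [2] maximizes likelihood by enumeration. NetBouncer [4] fits drop rates. The system 007 [3] ranks links by votes, and is analyzed on Clos networks.

Greedy search can be far from optimal outside the conditions of [1]. Take links $a,b,v$, each with $T$ one-hop packets, and send many more than $T$ packets on each of the paths $\{a,v\}$ and $\{b,v\}$. Let links fail independently with probability $\rho$. When only $a$ and $b$ fail, greedy search almost always picks $v$ first, and it never removes a link. Its error on $v$ stays at least of order $\rho^2$, although the one-hop packets alone give an error exponentially small in $T$.

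## 3 Moot Design

### 3.1 Packet monitoring

We use Flock's three parameters: a failure probability $\rho$, and drop probabilities $0<p_g<p_b\le 1/2$ for healthy and failed paths. Put
$$r=\frac{p_b}{p_g},\qquad \beta=\ln\frac{1-p_g}{1-p_b},\qquad \lambda=\ln\frac{1-\rho}{\rho},\qquad \Delta=(1-r^{-1/2})^2 .$$

Every dropped packet is *recorded*, together with its path. Each delivered packet is recorded independently with probability $q$. The weight of packet $j$ is
$$w_j=\begin{cases}\ln r&\text{if it is dropped},\\ -\beta/q&\text{if it is delivered and recorded},\\ 0&\text{if it is not recorded}.\end{cases}$$
Moot reads only the recorded packets.

### 3.2 Inference model

A hypothesis is a set $H$ of links. Its log likelihood, including the prior, is
$$LL(H)=-\lambda|H|+\sum_{j\text{ hit by }H}w_j .$$
The MLE $\hat H$ maximizes $LL$, with ties going to the set with the smaller value of $\sum_{\ell\in H}2^{-\ell}$. For $q=1$ this is exactly Flock's objective for known paths. For $q<1$ it is an unbiased estimate of that objective.

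**Model assumptions.** The data need not follow Flock's model. We assume only the following.

- **(F)** There is a known $\Gamma\ge1$ such that $\Pr[A\subseteq S]\le\Gamma\rho^{|A|}$ for every set $A$ of links.
- **(D)** Given $S$, packets are dropped independently. The drop probability is at most $p_g$ if $S$ does not hit the packet, and lies in $[p_b,q]$ if it does. It may otherwise depend on the packet and on $S$ in any unknown way.

Independent failures with probabilities at most $\rho$ satisfy (F) with $\Gamma=1$. Adding any fixed set of $K$ failures gives $\Gamma=\rho^{-K}$.

**Rare failures.** Fix $r>1$ and $\delta\in(0,1)$. For a sufficiently large constant $C=C(r,\delta)$, we require:

- **(R)** Either $q=1$ or $Cp_b\le q<1$, and $\rho\le\big(p_b/(hq)\big)^{C}$.

With full telemetry ($q=1$), this reads $\rho\le(p_b/h)^C$, and (D) puts no upper limit on drop rates. With $q=\min(1,Cp_b)$, it suffices that $\rho\le(Ch)^{-C}$, however small $p_b$ is.

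### 3.3 Inference algorithm

**Intuition.** An accuser claims that link $u$ has failed, and a defender claims that it has not. A referee shows them a packet on which their claims disagree. Either player may respond by blaming other links on that packet's path, at a price of $\lambda$ per link. A player therefore chooses among at most $h$ links at a time, however many packets cross $u$. Each round adds evidence or costs a player $\lambda$, so long and evenly matched disputes should be rare.

**The game.** Let $\varepsilon\in(0,1/2)$ be the allowed error probability, and put
$$\kappa=\frac{\Delta p_b}{4(r+3)q},\qquad L=6\ln(\Gamma/\varepsilon).$$
The game starts with the revealed set $R=\{u\}$, the accuser's set $A^+=\{u\}$ and the defender's set $A^-=\emptyset$. A round has three steps.

1. *Open* the first recorded, unopened packet $j$ that is split by $A^+$ and $A^-$.
2. The accuser adds any subset of $P_j\setminus R$ to $A^+$. The defender then adds any subset of $P_j\setminus R$ to $A^-$.
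3. Add $P_j$ to $R$.

The *size* of a position is
$$\lambda\,(|A^+|+|A^-|-1)+\kappa\cdot(\text{number of opened packets}).$$
A play is *cut off* as soon as its size is at least $L$. Otherwise it ends *closed* when there is no packet to open. In both cases the winner is the player whose set has the higher value of
$$\mathrm{score}(A)=-\lambda|A|+\sum_{j\text{ opened and hit by }A}w_j ,$$
with ties broken as for $\hat H$.

Moot evaluates this game by exhaustive minimax. It reports that $u$ has failed exactly when the accuser has a winning strategy.

**Lemma 1.** *Let $A,B\subseteq R$, and suppose that every recorded packet split by $A$ and $B$ has been opened. Then, for every set $Y$ disjoint from $R$,*
$$LL(Y\cup B)-LL(Y\cup A)=\mathrm{score}(B)-\mathrm{score}(A).$$

*Proof.* The path of an opened packet lies in $R$, so $Y$ does not hit it. An unopened recorded packet is hit by both of $A,B$ or by neither, so it contributes equally to the two likelihoods. ∎

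Consider the player whose claim about $u$ agrees with $\hat H$. Say that this player *follows* $\hat H$ if their set always equals $\hat H\cap R$. The tie-breaking rule is additive, so Lemma 1 with $Y=\hat H\setminus R$ shows that the follower wins every closed play. Moot can therefore disagree with $\hat H$ only if the follower loses some play that is cut off.

## 4 Moot: Analysis

Running times count arithmetic operations and comparisons. Implied constants may depend on $r$ and $\delta$. The proofs are in the appendix.

### 4.1 Runtime analysis

**Theorem 1.** *Assume (F), (D) and (R). After preprocessing in time $2^{O(h)}m\log(mn)$, Moot decides any link $u$ in time*
$$2^{O(h)}\,(q/p_b)^2\,(\Gamma/\varepsilon)^{\delta}\log^2(mn).$$
*Its answer agrees with $\hat H$ with probability at least $1-\varepsilon$.*

Running Moot on every link with error $\varepsilon/n$ returns exactly $\hat H$ with probability at least $1-\varepsilon$. For fixed parameters the total time is $\tilde O(m+n^{1+\delta})$, even though $\Theta(n)$ links may have failed. A further $K$ failures in arbitrary fixed positions multiply this bound by $2^{O(K)}$.

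### 4.2 Accuracy analysis

In the *ideal model*, links fail independently with probability exactly $\rho$, the drop probabilities are exactly $p_g$ and $p_b$, and every packet is observed. Let $\mathrm{OPT}_u$ be the smallest probability with which an estimator, of any running time, errs on $u$ in this model.

**Definition 1.** For $t\in[0,1]$ let
$$D(t)=-\ln\big(p_b^{1-t}p_g^{t}+(1-p_b)^{1-t}(1-p_g)^{t}\big).$$
Let $N(A,B)$ be the number of packets, recorded or not, that are hit by $A$ and not by $B$. Put
$$F_{A,B}(t)=\lambda\big((1-t)|A|+t|B|\big)+N(A,B)\,D(t)+N(B,A)\,D(1-t).$$
The *exponent* of link $u$ is
$$E_u=\min_{A,B:\ u\in A\triangle B}\ \max_{0\le t\le1}F_{A,B}(t).$$

**Theorem 2.** *Assume (R). For every link $u$,*
$$e^{-(1+\delta)E_u}\le \mathrm{OPT}_u\le e^{-(1-\delta)E_u}.$$
*For any data that satisfy (F) and (D),*
$$\Pr[u\in\hat H\triangle S]\le\Gamma\cdot\min\big\{e^{-(1-\delta)E_u},\ \mathrm{OPT}_u^{\,1-\delta}\big\}.$$
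*Moot's error probability on $u$ exceeds this bound by at most $\varepsilon$.*

Thus a link is hard to diagnose for only one reason: two small hypotheses disagree about it and split few packets. Since $E_u$ does not depend on $q$, sampling costs almost nothing in the exponent.

**Skewed traffic.** Suppose, as in [1], that every link carries at least $T$ packets and shares at most a $1/\alpha$ fraction of them with any other link. If $u\in A\setminus B$, then either $|B|>\alpha/2$ or $N(A,B)\ge T/2$. Taking $t=1/2$ and using (2) below gives $E_u\ge\frac14\min(\alpha\lambda,\Delta Tp_b)$. For $\delta\le1/2$, we get $\hat H=S$ with probability at least $1-\varepsilon$ once
$$\min(\alpha\lambda,\Delta Tp_b)\ge8\ln(\Gamma n/\varepsilon).$$
Logarithmic $\alpha$ thus suffices for about $\rho n$ random failures. The guarantee in [1] covers $\alpha/2$ failures, placed arbitrarily.

**Exact recovery.** Let $q=1$, and let links fail independently with probability $\rho$. In the ideal model $\hat H$ is the posterior mode, so it maximizes the probability of returning exactly $S$. Data satisfying (D) can be obtained from ideal data by adding drops on failed paths and removing drops on healthy ones. Neither change decreases $LL(S)-LL(H)$ for any $H$. Under (D) and (R), Moot therefore recovers $S$ with at least the optimal probability of the ideal model, minus $\varepsilon$.

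### 4.3 Why sampling is needed

For $q=1$, condition (R) ties $\rho$ to a power of $p_b$. Some condition of this kind is unavoidable.

**Theorem 3.** *Fix a rational $r>1$ and $\theta\in(0,1)$. Consider instances with $q=1$, $h=2$ and $\rho\le p_b^{\theta}$, with data drawn from the ideal model and with $\rho,p_b$ part of the input. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm polynomial in $n+m$ finds $\hat H$ with probability at least $3/4$ on every such instance.*

The hardness comes from delivered packets. Their tiny weights can break ties between equally good explanations in a way that encodes Max-Cut. Sampling replaces these many weak interactions by a few strong ones.

## 5 Related work

Boolean tomography studies identifiability from noiseless path outcomes [5] and heuristics that use failure priors [6]. Group testing has sharp results for random or designed tests [7], including tests that must be walks in a graph [8]. Here the tests are dictated by the traffic. Rish, Brodie and Ma [9] study accuracy bounds and approximate inference for probe-based diagnosis. Poole [10] analyzes search in Bayesian networks with extreme probabilities.

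The closest algorithmic results need bounded degrees. Gamarnik, Goldberg and Weber [11] obtain local, near-optimal optimization for bounded-degree networks with random costs, using recursions related to Weitz's [12]. Moitra [13] samples posteriors of bounded-degree noiseless cause networks, using a tree that couples two assignments. We know of no earlier near-linear guarantee for the exact MLE, and no characterization of per-link error exponents, for arbitrary traffic.

Several of our tools are known. Lemma 1 is a disagreement-cluster swap in the style of van den Berg [14]. Deciding a claim through two competing players recalls refereed games [15]. Assumption (D) is a semirandom model [16], and (F) is the spread condition [17] with a prefactor. Keeping all rare outcomes and a sample of the common ones is case-control sampling [18]. Our lower bound uses the tilting argument of Shannon, Gallager and Berlekamp [19].

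## 6 Conclusion

When failures are rare, drops are independent, and paths are short and traced, near-linear time and near-optimal error exponents can be had together on every topology. The results are theoretical: our constant $C$ is large, and we do not claim that (R) holds for the parameters used in Flock's experiments. We also do not treat purely passive telemetry, in which the paths of dropped packets are unknown.

## A Proofs

### A.1 Constants and a single packet

Put
$$\gamma=\delta/15,\qquad \eta=\gamma\Delta p_b/8,\qquad M=e(r+3)q,\qquad x=e^{-\gamma\lambda/2}.$$
Let $\sigma=0$ if $q=1$, and $\sigma=4p_b^2/q$ otherwise. For $C\ge2$, condition (R) gives $q\ge2p_b$ and $e^{-\lambda}\le2\rho$. Since $p_b/(hq)\le1/2$, taking $C$ large ensures
$$\sigma\le\gamma\Delta p_b/4,\qquad 16hMx\le\eta. \tag{1}$$
It also makes $\lambda$ larger than any prescribed function of $r$ and $\delta$.

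The function $D$ is concave and vanishes at $0$ and $1$. Moreover $D(1/2)\ge(\sqrt{p_b}-\sqrt{p_g})^2/2=\Delta p_b/2$, and $e^{-D(t)}\ge1-p_b$. Hence
$$\Delta p_b\min(t,1-t)\le D(t)\le2p_b\le q\le 1. \tag{2}$$
Likewise $\beta\le2p_b\le q$.

**Lemma 2.** *Condition on $S$, and let $t\in[0,1]$.*

1. *If $S$ hits $j$, then $\mathbb E\,e^{-tw_j}\le e^{-D(t)+\sigma}$.*
2. *If $S$ does not hit $j$, then $\mathbb E\,e^{tw_j}\le e^{-D(1-t)+\sigma}$.*
3. *In both cases, $\Pr[w_j=0]\le e^{-D(t)}$ and $\mathbb E[e^{|w_j|}\mathbf 1_{w_j\ne0}]\le(r+3)q$.*

*Proof.* The expectation in part 1 decreases with the drop probability, and the one in part 2 increases with it. We may therefore take the drop probabilities to be $p_b$ and $p_g$ respectively. For $q=1$ both claims are then equalities.

For $q<1$, sampling replaces the factor $e^z$ of a delivered packet, where $z=\pm t\beta$, by
$$1-q+qe^{z/q}\le1+z+z^2/q\le e^{z+\sigma}.$$
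Here we used $|z|\le q$. This proves parts 1 and 2.

For part 3, we have $\Pr[w_j=0]\le1-q\le e^{-D(t)}$ by (2). Drops contribute at most $qr$ to the last expectation, and sampled deliveries at most $qe$. ∎

### A.2 Explorations and traces

An *exploration* starts from $R=\{u\}$ and tracks two or three subsets of $R$. One of them is always $A=S\cap R$. Each step *visits* the first unvisited packet, recorded or not, that is split by a designated pair of the tracked sets.

- If the packet is unrecorded, nothing else happens.
- If it is recorded, it is opened. Each tracked set may gain links of $P_j\setminus R$, and $P_j$ is added to $R$.

The exploration is *complete* when there is no packet left to visit. It opens packets in the same order as the game does.

A step is *marked* if some tracked set grows, which requires the packet to be recorded. The *trace* lists the initial sets and the links added to each set at each step. The trace determines which packets are visited, without reference to the weights. Let $a_j$ indicate whether $A$ hits $j$ just after its visit.

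**Lemma 3.** *Fix a trace, with final set $A$, and fix $\nu\in[0,1]$. Give each visited packet a number $t_j\in[-1,1]$. At unmarked steps, require $t_j\le0$ if $a_j=1$ and $t_j\ge0$ if $a_j=0$. In these two cases put $D_j=D(-t_j)$ and $D_j=D(1-t_j)$ respectively. Then*
$$\mathbb E\Big[\mathbf 1_{\text{the trace occurs}}\;e^{\sum_jt_jw_j+\nu\cdot\#\text{opened}}\Big]\le\Gamma e^{-\lambda|A|}\prod_jf_j ,$$
*where $f_j=e^\nu(r+3)q$ at marked steps, and $f_j=e^{-D_j+\sigma}+(e^\nu-1)(r+3)q$ at unmarked steps.*

*Proof.* If the trace occurs, then three conditions hold.

- $A\subseteq S$.
- Every marked packet is recorded.
- Every unmarked packet that has $a_j=0$ but is hit by $S$ is unrecorded, since opening it would have enlarged $A$.

Replace the indicator by that of these conditions, and condition on $S$. The expectation factors over the visited packets, and Lemma 2 bounds each factor by $f_j$. For a packet in the third condition, use the bound on $\Pr[w_j=0]$. Finally, $\Pr[A\subseteq S]\le\Gamma\rho^{|A|}\le\Gamma e^{-\lambda|A|}$. ∎

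The proof also allows us to declare an extra step marked, provided its packet is required to be recorded.

Define the *mass* of a trace as a product, with a factor $x$ for each element of each tracked set, $1-\eta$ for each unmarked step, and $M$ for each marked step. Since $\eta\le M$, (1) gives $hx\le1/16$. The possible next steps of any trace therefore have total mass at most
$$1-\eta+M\big((1+x)^{3h}-1\big)\le1-\eta+6hMx\le1-\eta/2 .$$
This has two consequences, from any starting state and for a fixed designated pair.

- **(M1)** The continuations that run to completion have total mass at most $1$, because none is a prefix of another.
- **(M2)** All finite continuations have total mass at most $\sum_{i\ge0}(1-\eta/2)^i=2/\eta$.

### A.3 Proof of Theorem 1: correctness

By §3.3, it suffices to bound the probability that some opponent beats the follower of $\hat H$ in a play that is cut off. Because $\hat H$ depends on all the data, we compare it with the truth as well as with the opponent.

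Given such a play, we build an exploration that tracks $A=S\cap R$, $B=\hat H\cap R$ and the opponent's set $O$. Define $b_j$ and $o_j$ in the same way as $a_j$.

**Phase 1** is the play itself, with designated pair $(B,O)$. We declare its last step marked, and the trace notes where the phase ends. Let $B_1$ be the value of $B$ at that point. The opponent wins, so
$$U_1:=-\lambda(|O|-|B_1|)+\sum_{j\text{ in phase 1}}(o_j-b_j)w_j\ \ge0 .$$

**Phase 2** freezes $O$ and continues with designated pair $(A,B)$ until the exploration is complete. From now on $A$ and $B$ denote the final sets. Lemma 1 and the optimality of $\hat H$ give
$$U_2:=-\lambda(|B|-|A|)+\sum_{j\text{ visited}}(b_j-a_j)w_j\ \ge0 .$$
The play was cut off, so also
$$U_3:=\lambda(|B|+|O|)+\kappa\cdot\#\text{opened}-L\ \ge0 .$$

Fix a trace. On the event that it arises in this way, $\exp(U_1/3+2U_2/3+U_3/6)\ge1$. The coefficient of $w_j$ in this exponent is
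$$t_j=\tfrac13(b_j+o_j-2a_j)\ \text{ in phase 1},\qquad t_j=\tfrac23(b_j-a_j)\ \text{ in phase 2}.$$
At an unmarked step the designated pair still splits the packet. So $|t_j|$ is $1/3$ in phase 1 and $2/3$ in phase 2, and $t_j$ has the sign required by Lemma 3.

Apply that lemma with $\nu=\kappa/6$. Marked steps have $f_j\le M$. By (1), (2) and $e^{\kappa/6}-1\le\kappa/5$, unmarked steps have
$$f_j\le e^{-0.3\Delta p_b}+\Delta p_b/20\le1-\Delta p_b/5\le1-\eta .$$
Since $|B_1|\le|B|$, the terms in $\lambda$, including the factor $e^{-\lambda|A|}$ from the lemma, multiply to at most
$$e^{-\lambda(|A|+|B|+|O|)/6}\le x^{|A|+|B|+|O|}.$$
The trace therefore arises with probability at most $\Gamma e^{-L/6}$ times its mass.

It remains to sum the masses, part by part.

- Initially $u$ lies in exactly one of $B,O$ and may lie in $A$. This contributes at most $2x(1+x)\le4x$.
- Phase 1 without its last step contributes at most $2/\eta$, by (M2).
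- Its last step contributes at most $M(1+x)^{3h}\le2M$.
- Phase 2 contributes at most $1$, by (M1).

The total is at most $16Mx/\eta\le1$. Hence Moot disagrees with $\hat H$ on $u$ with probability at most $\Gamma e^{-L/6}=\varepsilon$. Appendix B bounds the running time. ∎

### A.4 Proof of Theorem 2

**Upper bound.** Suppose that $u\in\hat H\triangle S$. Explore to completion with the pair $A=S\cap R$ and $B=\hat H\cap R$. By Lemma 1, $\mathrm{score}(B)\ge\mathrm{score}(A)$.

Fix a complete trace with final sets $A,B$, with $k_0$ unmarked steps and $k_1$ marked steps. For $t\in[0,1]$, bound the indicator of the score inequality by $e^{t(\mathrm{score}(B)-\mathrm{score}(A))}$. Apply Lemma 3 with $t_j=t(b_j-a_j)$ and $\nu=0$. The trace has probability at most
$$\Gamma\,e^{-G(t)+\sigma k_0}\big((r+3)q\big)^{k_1},$$
where
$$G(t)=\lambda\big((1-t)|A|+t|B|\big)+\sum_{\substack{j\text{ unmarked}\\a_j=1}}D(t)+\sum_{\substack{j\text{ unmarked}\\a_j=0}}D(1-t).$$

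Every packet split by the final sets was visited. The sets only grow, so at its visit it was hit by the same one of the two. Since $0\le D\le1$, it follows that $G\ge F_{A,B}-k_1$.

Let $t^*$ maximize $F_{A,B}$, and take $t=(1-\gamma)t^*+\gamma/2$. By concavity of $G$ and by (2),
$$G(t)\ge(1-\gamma)E_u-k_1+\frac\gamma2\Big(\lambda(|A|+|B|)+\Delta p_bk_0\Big).$$
By (1), each unmarked step now contributes at most $e^{-\gamma\Delta p_b/4}\le1-\eta$, and each marked step at most $M$. So the probability of the trace is at most $\Gamma e^{-(1-\gamma)E_u}$ times its mass. By (M1), the masses sum to at most $2x\le1$. Thus
$$\Pr[u\in\hat H\triangle S]\le\Gamma e^{-(1-\gamma)E_u}. \tag{3}$$
The ideal model satisfies (F) and (D) with $\Gamma=1$, so (3) also gives the upper bound on $\mathrm{OPT}_u$.

**Lower bound.** Let $A,B$ and $t^*$ attain $E_u$. Write $V=A\cup B$ and $N=N(A,B)+N(B,A)$. Evaluating $F_{A,B}$ at $1/2$ gives
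$$E_u\ge\tfrac12\big(\lambda|V|+\Delta p_bN\big). \tag{4}$$

Let $y$ range over the outcomes of the $N$ split packets. Let $Q_A$ and $Q_B$ be the laws of $y$ when the failed set is exactly $A$ or exactly $B$. Put $f=e^{-\lambda|A|}Q_A$ and $g=e^{-\lambda|B|}Q_B$.

Reveal $S\setminus V$ to the estimator, and count only its errors on the events $S\cap V=A$ and $S\cap V=B$. These events are independent of $S\setminus V$, and have probabilities $(1-\rho)^{|V|}e^{-\lambda|A|}$ and $(1-\rho)^{|V|}e^{-\lambda|B|}$. Only the split packets not hit by $S\setminus V$ distinguish them. Summing out the other split packets can only increase the overlap of $f$ and $g$. Hence
$$\mathrm{OPT}_u\ge(1-\rho)^{|V|}\sum_y\min\big(f(y),g(y)\big).$$

We have $\sum_yf^{1-t}g^t=e^{-F_{A,B}(t)}$, so $Q=e^{E_u}f^{1-t^*}g^{t^*}$ is a probability law. With $Z=\ln(g/f)$,
$$\sum_y\min(f,g)=e^{-E_u}\,\mathbb E_Q\min\big(e^{-t^*Z},e^{(1-t^*)Z}\big).$$
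The mean $\mathbb E_QZ=-F'_{A,B}(t^*)$ is zero if $0<t^*<1$, nonnegative if $t^*=0$, and nonpositive if $t^*=1$. In each case the minimum is at least $e^{-|Z-\mathbb E_QZ|}$. By Jensen's inequality, its expectation is at least $e^{-\sqrt{\mathrm{Var}_QZ}}$.

Under $Q$ the packets are independent, with drop probabilities between $p_g$ and $p_b$. So (4) gives
$$\mathrm{Var}_QZ\le Np_b(\ln r+\beta)^2\le\frac{2(1+\ln r)^2}{\Delta}E_u .$$
It also gives $(1-\rho)^{|V|}\ge e^{-4\rho E_u/\lambda}$ and $E_u\ge\lambda/2$. As $\lambda$ is sufficiently large, we conclude that
$$\mathrm{OPT}_u\ge e^{-(1+\gamma)E_u}.$$
Together with (3) and $(1-\gamma)/(1+\gamma)\ge1-\delta$, this proves the theorem. ∎

### A.5 Proof of Theorem 3

We reduce from Max-Cut on a simple graph $\mathcal G$ with $k$ vertices. Fix an integer $s$ with $s/(s+15)\ge\theta$. Set $\rho=k^{-s}$ and $p_b=k^{-s-15}$, so that $\rho\le p_b^\theta$.

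The network is a star, so any two links form a path. Each vertex of $\mathcal G$ receives $J=k^6/\rho$ disjoint pairs of links $(\ell_0,\ell_1)$. There are two kinds of packets.

- For every two pairs $(\ell_0,\ell_1)$ and $(\ell'_0,\ell'_1)$ that belong to adjacent vertices, send one *light* packet on $\{\ell_0,\ell'_1\}$ and one on $\{\ell_1,\ell'_0\}$. Let $W$ be the number of light packets.
- On each pair $\{\ell_0,\ell_1\}$, send $T=\lceil(\Lambda+k)/(\Delta p_b)\rceil$ *heavy* packets, where $\Lambda=\lambda+(1+\ln r)W$.

The instance has size polynomial in $k$. Simulate the ideal model on it. Call a pair *active* if it contains a failed link, and put $\mu=J(2\rho-\rho^2)=\Theta(k^6)$. With probability $1-o(1)$, the following statements all hold.

1. Every vertex has $\mu(1\pm k^{-5/2})$ active pairs. This follows from a Chernoff bound.
2. The heavy packets of each active pair have total weight above $\Lambda$, and those of each other pair have total weight below $-\Lambda$. Markov's inequality for $e^{\mp\frac12\sum w_j}$ bounds the failure probability per pair by $e^{\Lambda/2-TD(1/2)}\le e^{-k/2}$.
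3. No light packet that touches an active pair is dropped. Given statement 1, there are $O(k^{14}/\rho)=o(1/p_b)$ such packets.

By statement 2, $\hat H$ meets every active pair and no other pair. By statement 3, it contains exactly one link of each active pair, since a second link would cost $\lambda$ and gain nothing. Among such sets it minimizes the number of light packets hit.

The two links of a pair carry equally many light packets. So $\hat H$ maximizes the number of light packets with both links in $\hat H$. Its choices form a maximum cut of the graph obtained from $\mathcal G$ by replacing each vertex with its active pairs.

The size of this cut is linear in the number of copies of any one vertex placed on a given side. Some maximum cut therefore keeps the copies of each vertex together. By statement 1, its size divided by $\mu^2$ is within $O(k^{-1/2})$ of the maximum cut of $\mathcal G$. Rounding recovers that value. An algorithm as in the theorem would thus solve Max-Cut with probability $3/4-o(1)$. ∎

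## B Full runtime analysis

**Number of positions.** At any position, the sum of $e^{-\gamma\cdot(\text{increase in size})}$ over all outcomes of one round is at most
$$e^{-\gamma\kappa}(1+e^{-\gamma\lambda})^{2h}\le1,$$
because (1) gives $2he^{-\gamma\lambda}\le2hx\le\gamma\kappa$. Each depth of the game tree therefore has at most $e^{\gamma L}$ positions of size below $L$. There are at most $1+L/\kappa$ such depths. Each position has at most $4^h$ successors, and a successor of size at least $L$ needs only a comparison of scores.

**Finding the next packet.** Scanning the packets of a hub would be too slow, so we count them instead. During preprocessing, we store for each nonempty subset $U$ of a recorded path the sorted list of recorded packets whose paths contain $U$. This takes time $2^{O(h)}m\log(mn)$.

Let $c_i(U)$ be the number of entries in that list with index at most $i$, or zero if there is no list. By inclusion and exclusion, the number of recorded packets with index at most $i$ that are hit by a set $X$ is
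$$\mathrm{hit}_i(X)=\sum_{\emptyset\ne U\subseteq X}(-1)^{|U|+1}c_i(U).$$
The number that are split by the players' sets is
$$2\,\mathrm{hit}_i(A^+\cup A^-)-\mathrm{hit}_i(A^+)-\mathrm{hit}_i(A^-).$$
We subtract those already opened, of which there are at most $L/\kappa$. Binary search on $i$ then finds the next packet, or shows that there is none. At a position of size below $L$, each sum has at most $2^{1+L/\lambda}\le2e^{\gamma L}$ terms.

**Total.** The time for one link is at most
$$2^{O(h)}(1+L/\kappa)^2e^{2\gamma L}\log^2(mn).$$
Here $1/\kappa=O(q/p_b)$, $e^{2\gamma L}=(\Gamma/\varepsilon)^{12\gamma}$ and $L^2=O\big((\Gamma/\varepsilon)^{3\gamma}\big)$. Since $15\gamma=\delta$, this is the bound in Theorem 1. ∎
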